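# $k$-means++ is not sequential: exact seeding from a mergeable summary of $O(k)$ points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each center of $k$-means++ is drawn from a distribution that depends on all earlier centers, so the algorithm is usually said to need $k$ passes over the data. We show that one pass is enough, with no change to the distribution of the output. In any metric space, a dataset has a summary of at most $25k$ points in expectation from which an *exact* $k$-means++ seeding can be read. Summaries can be merged in any order and to any depth, and the bound stays $25k$. It does not depend on the number of points, the dimension or the aspect ratio. Hence $k$-means++ itself runs in one round of communication, in one pass over a stream, and under insertions and deletions, with all of its guarantees. We also sample it exactly in time $\tilde O(md+k^2d)$ for $m$ points of $\mathbb R^d$, and in parallel depth polylogarithmic in $m$ and the aspect ratio, for every $k$.

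## 1 Introduction

The $k$-means++ algorithm of Arthur and Vassilvitskii (2007) picks a first center uniformly from the data. It picks each further center with probability proportional to the squared distance to the centers already chosen. Its expected potential is within $O(\log k)$ of the global optimum, and it is the standard initialisation for hard clustering.

Its adaptivity is an obstacle on large data, and the usual response has been to change the algorithm. There are variants for streams (Ailon et al., 2009), for parallel machines (Bahmani et al., 2012) and for speed (Bachem et al., 2016; Cohen-Addad et al., 2020). The $k$-variates++ framework of Nock et al. (2016), which is our starting point, analyses distributed, streamed and on-line variants together. Each variant pays a price that depends on how the data are split or ordered, and that price can be arbitrarily large compared with the optimum.

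Much less is known about running $k$-means++ unchanged. The closest result is by Makarychev et al. (2020), who view the seeding as a race between exponential clocks and simulate it exactly in batches. Their number of rounds grows with $\log(\phi_1/\phi_{\rm opt})$, where $\phi_1$ and $\phi_{\rm opt}$ are the optimal potentials for one and for $k$ centers. For the different problem of adaptive *subspace* sampling, Mahabadi et al. (2020) give an approximate one-pass simulation.

**Our contribution** — We show that no change to the algorithm is needed. Each point receives one random number, its *mark*. The seeding is a deterministic function of the marked data. We give a rule that discards a point only if it cannot be a seed of *any* dataset containing the points seen so far. Informally,
$$\text{seeds(summary)}=\text{seeds(data)}\quad\text{always},\qquad\qquad \mathbb E\,|\text{summary}|\le 25k .$$

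We use this in two ways. First, distributed, streamed, on-line and dynamic seeding all reduce to merging summaries. Second, we use the underlying race directly to lower the sequential running time and the parallel depth of exact seeding.

Section 2 presents the summary and Section 3 the reductions. Section 4 treats time and depth. Section 5 covers other distortions and concludes. All proofs are in the Appendix.

## 2 The summary

Let $\mathcal A$ consist of $m$ points of a metric space with distance $\rho$. Several points may share a location. Fix $k$ with $2\le k\le m$. In any procedure that selects points one at a time, write $D_t(x)$ for the distance from $x$ to the first $t-1$ selected points.

The *law of $k$-means++* is the law of the ordered sequence whose first point is uniform in $\mathcal A$ and whose $t$-th point is $a$ with probability proportional to $D_t(a)^2$. This and all later procedures stop early if $D_t$ vanishes on their whole input.

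We compute with real numbers, and can draw uniform, exponential and Poisson variables. Ties are broken by a fixed order on the points. Every $a\in\mathcal A$ draws once an independent variable $E_a\sim\mathrm{Exp}(1)$. Its mark is $e_a=\sqrt{E_a}$, and it is stored with the point. Both algorithms below are deterministic given the marks.

> **Algorithm 0: Race$(\mathcal B)$**
>
> Step 1: let $w_1$ have the least mark in $\mathcal B$, and set $H_1\equiv E_{w_1}$.
>
> Step 2: for $t=2,\dots,k$:
> - let $w_t$ minimise $(E_a-H_{t-1}(a))/D_t(a)^2$ over $a\in\mathcal B$ with $D_t(a)>0$, and let $\delta_t$ be the minimum;
> - set $H_t=H_{t-1}+\delta_tD_t^2$.
>
> Output: the *seeds* $w_1,w_2,\dots$

> **Algorithm 1: Reduce$(\mathcal B)$**
>
> Step 1: let $v_1$ have the least mark in $\mathcal B$, and set $g_1\equiv e_{v_1}$.
>
> Step 2: for $t=2,\dots,k$:
> - let $v_t$ minimise $e_a/D_t(a)$ over $a\in\mathcal B$ with $D_t(a)>0$, and let $s_t$ be the minimum;
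> - set $g_t=\max\{g_{t-1},\,s_tD_t\}$.
>
> Output: $\{a\in\mathcal B: e_a\le 5g(a)\}$, where $g$ is the last function computed.

We call $v_1,v_2,\dots$ the *scouts*. In Algorithm 1, $D_t$ refers to the scouts, which in general differ from the seeds. Each algorithm takes $O(k|\mathcal B|)$ operations and distance evaluations.

**Definition 1.** A *summary* of $\mathcal A$ is any set $\mathrm{Reduce}(\mathcal S_1\cup\dots\cup\mathcal S_r)$, where $\mathcal A_1,\dots,\mathcal A_r$ partition $\mathcal A$ and each $\mathcal S_i$ is either $\mathcal A_i$ or, recursively, a summary of $\mathcal A_i$.

**Theorem 2.** *For every dataset $\mathcal A$ in every metric space:*

1. *$\mathrm{Race}(\mathcal A)$ has the law of $k$-means++.*
2. *Every summary $\mathcal S$ of $\mathcal A$ satisfies $\mathrm{Race}(\mathcal S)=\mathrm{Race}(\mathcal A)$ and $\mathcal S\subseteq\mathrm{Reduce}(\mathcal A)$.*
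3. *$\mathbb E\,|\mathrm{Reduce}(\mathcal A)|\le25k$, and $\Pr[\,|\mathrm{Reduce}(\mathcal A)|>35k+49u\,]\le e^{-u}$ for all $u\ge0$.*

(Proof in Appendix A.1.) We make four remarks.

First, there is no failure event. Randomness affects the size of a summary but never its correctness.

Second, the size is optimal up to the constant, since the summary must contain $k$ seeds.

Third, every theorem about the output of $k$-means++ transfers unchanged. In Euclidean space this includes the bound $5(\ln k+2)\phi_{\rm opt}$ on the expected potential (Makarychev et al., 2020). It also includes the constant factor obtained from $2k$ seeds (Wei, 2016), and the recent analyses of Reddy (2026), Kaplan and Naori (2026) and Rozhoň (2026).

Fourth, several ingredients are classical. Persistent exponential marks are used in weighted reservoir sampling (Efraimidis and Spirakis, 2006). The scouts form a weighted farthest-first traversal (Dyer and Frieze, 1985), and our proof uses a disjoint-balls certificate like that of Plesník (1987). The notion of mergeability is from Agarwal et al. (2012).

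The new step is the following observation. Whatever data arrive later, the final function $\sqrt H$ is Lipschitz, lies below every mark, and touches the marks of the seeds. Moreover, any $k$ well-separated points already seen bound its Lipschitz constant. A point whose mark is much larger than that of a close neighbour can therefore never become a seed.

## 3 Reductions to the summary

Table 1 compares our results with earlier ones. Throughout this section, the data and the way they are split or ordered are fixed independently of the marks.

| Setting | Reference | Law of $k$-means++? | Earlier result | Here (always exact) |
|---|---|---|---|---|
| Distributed | Bahmani et al. (2012) | no | $O(\log\phi_1)$ rounds | one round |
| Distributed | Nock et al. (2016) | no | $O(k)$ rounds; bound depends on the spread of the peers' data | one round; no spread term |
| Distributed | Makarychev et al. (2020) | yes | $O(k/\ell+\log(\phi_1/\phi_{\rm opt}))$ rounds with batches of size $\ell$ | one round |
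| Stream, on-line | Nock et al. (2016) | no | bound depends on the synopses or minibatches | no such dependence |
| Stream | Braverman et al. (2011) | no | $O(k\log m)$ points; constant factor | $O(k)$ points in expectation |
| Time | Arthur and Vassilvitskii (2007) | yes | $O(mkd)$ | $\tilde O(md+k^2d)$ |
| Time | Shah et al. (2025) | yes | $\tilde O(md+(\phi_1/\phi_{\rm opt})k^2d)$ | $\tilde O(md+k^2d)$ |

*Table 1. The notation $\tilde O$ hides logarithms of $m$ and of the aspect ratio.*

**Distributed clustering.** The data are split arbitrarily among peers, which form a rooted tree. Each peer applies Reduce to its own points together with its children's messages, and sends the result to its parent. The root runs Race.

**Theorem 3.** *The output has the law of $k$-means++ on the union of the data. Each link carries one message, of at most $25k$ marked points in expectation. If machines can hold $M\ge C(k+\log m)$ points, for a suitable constant $C$, then with high probability exact seeding takes $O\big(1+\log m/\log\frac{M}{k+\log m}\big)$ rounds.*

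(Proof in Appendix A.2.) On a star, this is a single round. Unlike the usual merging of coresets, nothing accumulates with the depth of the tree. The protocol of Nock et al. (2016) does disclose fewer points, only $k$ in total.

**Streaming and on-line clustering.** We keep a summary and a buffer of $k$ new points, and apply Reduce to their union whenever the buffer is full.

**Theorem 4.** *After any prefix of the stream, running Race on the stored points gives the law of $k$-means++ on that prefix. At any given time, the expected number of stored points is at most $26k$. With probability at least $1-\delta$, it never exceeds $36k+49\ln(m/\delta)$. Processing the stream takes $O(mk)$ operations and distance evaluations in expectation.*

(Proof in Appendix A.2.) The algorithm needs no knowledge of $m$, of the scale of the data, or of $\phi_{\rm opt}$. In Euclidean space, streaming coresets with little or no dependence on $m$ are known (Cohen-Addad et al., 2023, 2025). They preserve the potential of every solution approximately, which our summary does not attempt, but they do not reproduce the seeding.

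**Dynamic clustering.** We store the points at the leaves of a balanced binary tree, with a summary at every internal node.

**Theorem 5.** *An exact $k$-means++ seeding of the current dataset can be maintained under insertions and deletions. Each update takes $O(k^2\log m)$ operations and distance evaluations in expectation.*

(Proof in Appendix A.2.)

## 4 Direct use of the race

Let $\Delta\ge2$ bound the ratio of the largest to the smallest nonzero distance in $\mathcal A$.

**Near-linear time.** Discarding a point requires only one nearby point with a small mark. In Euclidean space such a witness can be found by hashing. A poor witness increases the running time but does not change the output.

**Theorem 6.** *Suppose $\mathcal A\subset\mathbb R^d$ has at least $k$ distinct locations, and its nonzero distances lie in a known interval $[r_0,r_0\Delta]$. Then the law of $k$-means++ can be sampled exactly in expected time*
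$$O\big(m(d+\log^2m)\log m\log\Delta+k^2d\log^3m\big).$$

(Proof in Appendix A.3.) The fast seeding of Cohen-Addad et al. (2020) also uses approximate neighbours. There, the approximation enters the sampling probabilities and hence the guarantee.

**Parallel depth.** Race still takes $k$ successive steps, which matters when $k$ is large. This last sequential part can also be removed.

**Theorem 7.** *In any metric space, the law of $k$-means++ can be sampled exactly by a parallel algorithm that, with probability $1-O(1/m)$, has depth $O(\lambda^3)$ and work $O\big(m(k+\lambda)+(k+\lambda)^2\lambda^2\big)$. Here $\lambda=\log(m\Delta)$, and a distance evaluation counts as one operation.*

(Proof in Appendix A.4.) We use the continuous-time process of Makarychev et al. (2020), and show that chains of dependent choices within a batch have logarithmic length. The argument follows the pattern that Blelloch et al. (2012) used for the random greedy independent set.

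## 5 Discussion and Conclusion

The variants of Nock et al. (2016) trade accuracy for the ability to distribute or stream the seeding. Theorem 2 removes that trade-off, at the cost of keeping a constant times more points than are output.

They also consider distortions whose population minimiser has no closed form. Our algorithms never compute a minimiser, and the summary extends to such distortions.

**Theorem 8.** *Let $p,\kappa\ge1$, and let $\Psi$ be a possibly asymmetric distortion with $\rho^p\le\Psi\le\kappa^p\rho^p$. Give the points positive weights $\omega_a$. Consider the seeding that picks its first point proportionally to $\omega_a$, and later points proportionally to $\omega_a\min_c\Psi(a,c)$, where $c$ ranges over the earlier seeds. It has exact mergeable summaries of expected size at most $(5\kappa)^pk$.*

(Proof in Appendix A.5.) This covers $k$-median seeding. After scaling, it also covers Bregman divergences whose Hessian is bounded above and below by positive multiples of the identity.

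Our results have limits. They reproduce the approximation ratio of $k$-means++ and do not improve it. They give no privacy guarantee, and we report no experiments. We do not know whether the dependence on $\log\Delta$ in Theorem 7 is necessary.

## References

- P. Agarwal, G. Cormode, Z. Huang, J. Phillips, Z. Wei, K. Yi. Mergeable summaries. PODS 2012.
- N. Ailon, R. Jaiswal, C. Monteleoni. Streaming $k$-means approximation. NIPS 2009.
- D. Arthur, S. Vassilvitskii. $k$-means++: the advantages of careful seeding. SODA 2007.
- O. Bachem, M. Lucic, H. Hassani, A. Krause. Fast and provably good seedings for $k$-means. NIPS 2016.
- B. Bahmani, B. Moseley, A. Vattani, R. Kumar, S. Vassilvitskii. Scalable $k$-means++. VLDB 2012.
- G. Blelloch, J. Fineman, J. Shun. Greedy sequential maximal independent set and matching are parallel on average. SPAA 2012.
- V. Braverman, A. Meyerson, R. Ostrovsky, A. Roytman, M. Shindler, B. Tagiku. Streaming $k$-means on well-clusterable data. SODA 2011.
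- T. Chan. Approximate nearest neighbor queries revisited. Discrete Comput. Geom., 1998.
- V. Cohen-Addad, S. Lattanzi, A. Norouzi-Fard, C. Sohler, O. Svensson. Fast and accurate $k$-means++ via rejection sampling. NeurIPS 2020.
- V. Cohen-Addad, D. Woodruff, S. Zhou. Streaming Euclidean $k$-median and $k$-means with $o(\log n)$ space. FOCS 2023.
- V. Cohen-Addad, L. Wang, D. Woodruff, S. Zhou. Fast, space-optimal streaming algorithms for clustering and subspace embeddings. 2025.
- M. Dyer, A. Frieze. A simple heuristic for the $p$-centre problem. Oper. Res. Lett., 1985.
- P. Efraimidis, P. Spirakis. Weighted random sampling with a reservoir. Inform. Process. Lett., 2006.
- W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.
- H. Kaplan, D. Naori. Tight bounds for $k$-median++ and improved bounds for $k$-means++. arXiv:2611.18544, 2026.
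- S. Mahabadi, I. Razenshteyn, D. Woodruff, S. Zhou. Non-adaptive adaptive sampling on turnstile streams. STOC 2020.
- K. Makarychev, A. Reddy, L. Shan. Improved guarantees for $k$-means++ and $k$-means++ parallel. NeurIPS 2020.
- R. Nock, R. Canyasse, R. Boreli, F. Nielsen. $k$-variates++: more pluses in the $k$-means++. arXiv:1602.01198, 2016.
- J. Plesník. A heuristic for the $p$-center problem in graphs. Discrete Appl. Math., 1987.
- A. Reddy. The exact approximation ratio of $k$-means++. arXiv:2611.14573, 2026.
- V. Rozhoň. Randomizing the number of centers in $k$-means++. arXiv:2607.26202, 2026.
- P. Shah, S. Agrawal, R. Jaiswal. A new rejection sampling approach to $k$-means++ with improved trade-offs. 2025.
- D. Wei. A constant-factor bi-criteria approximation guarantee for $k$-means++. NIPS 2016.

## Appendix on Proofs

### A.1 Proof of Theorem 2

Parts 1 and 3 rest on the following form of memorylessness. Part 2 is deterministic.

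**Lemma 9.** *Let $X_a$ be finitely many independent $\mathrm{Exp}(1)$ variables. Let the functions $h_a$ be continuous and nondecreasing on $[0,\infty)$, with $h_a(0)=0$ and with $h=\sum_ah_a$ unbounded. Let $u^*$ be the first $u$ at which $h_a(u)=X_a$ for some index, and call that index $a^*$.*

*Then $h(u^*)\sim\mathrm{Exp}(1)$. Given $(u^*,a^*)$, the residuals $X_a-h_a(u^*)$, $a\ne a^*$, are independent $\mathrm{Exp}(1)$ variables. If $h_a(u)=r_au$, then $\Pr[a^*=a]=r_a/\sum_br_b$.*

*Proof.* The individual hitting times are independent and have no finite atoms, so $a^*$ is almost surely unique. We have $\Pr[u^*>u]=e^{-h(u)}$, and continuity of $h$ gives the first claim.

Given that $a$ hits at time $u$, the event $a^*=a$ says that $X_b>h_b(u)$ for all $b\ne a$. Memorylessness gives the second claim. In the linear case, $\Pr[a^*=a]=\int_0^\infty r_ae^{-u\sum_br_b}\,du$. ∎

**Proof of part 1.** Apply Lemma 9 with $h_a(u)=u$. It shows that $w_1$ is uniform, and that the residuals $E_a-H_1(a)$ of the other points are independent $\mathrm{Exp}(1)$ variables given the first step.

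At step $t$, condition on the previous steps and apply the lemma to the residuals of the unselected points, with $h_a(u)=uD_t(a)^2$. Then $w_t$ is drawn proportionally to $D_t^2$, and the new residuals are again independent $\mathrm{Exp}(1)$ variables. ∎

**Lemma 10.** *Let $g$ be the final function of $\mathrm{Reduce}(\mathcal A)$. For $c\ge1$, let $N_c=|\{a\in\mathcal A:e_a\le c\,g(a)\}|$. Then $\mathbb EN_c\le c^2k$ and $\Pr[N_5>35k+49u]\le e^{-u}$.*

*Proof.* We reveal the scouts one at a time using Lemma 9. At the first step, take $h_a(u)=u$. At step $t\ge2$, apply the lemma to the residuals $E_a-g_{t-1}(a)^2$ of the unselected points, with
$$h_a(u)=\max\{g_{t-1}(a),\,uD_t(a)\}^2-g_{t-1}(a)^2 .$$
The first hit occurs at $u=s_t$, at the point $v_t$.

Let $Z_t$ be the value of $h(u^*)$ at step $t$. Given the past, it is $\mathrm{Exp}(1)$. If the procedure stops early, complete the sequence with independent exponentials. Then $Z=Z_1+\dots+Z_k$ is a sum of $k$ independent $\mathrm{Exp}(1)$ variables, and by telescoping
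$$\sum_{a\text{ not a scout}}g(a)^2\le Z .$$

Now condition on all these steps. A point $a$ that is not a scout is counted in $N_c$ exactly when its residual is at most $(c^2-1)g(a)^2$. These events are independent, and each has probability at most $(c^2-1)g(a)^2$. If $X$ is the number that occur, then $N_c\le k+X$ and $\mathbb EX\le(c^2-1)k$.

For $c=5$ and $z=49/48$,
$$\mathbb Ez^X\le\mathbb Ee^{24(z-1)Z}=\mathbb Ee^{Z/2}=2^k .$$
Since $\ln z\ge1/49$ and $49\ln2<34$, Markov's inequality gives $\Pr[X>34k+49u]\le e^{-u}$. ∎

This proves part 3. For part 2, fix the marks and define
$$\sigma(\mathcal A)=\min_{Q}\ \max_{a\ne b\in Q}\frac{e_a+e_b}{\rho(a,b)},$$
where $Q$ ranges over sets of $k$ points of $\mathcal A$ with distinct locations. If there is no such set, put $\sigma(\mathcal A)=\infty$. With the convention $\infty\cdot0=0$, define the *kernel*
$$K(\mathcal A)=\{a\in\mathcal A:\ e_a\le e_b+\sigma(\mathcal A)\rho(a,b)\text{ for all }b\in\mathcal A\}.$$
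The kernel is never computed. Adding points can only decrease $\sigma$ and add constraints, so
$$\mathcal B\subseteq\mathcal A\quad\Longrightarrow\quad K(\mathcal A)\cap\mathcal B\subseteq K(\mathcal B).\tag{1}$$

**Lemma 11.** *All seeds and all scouts of $\mathcal A$ belong to $K(\mathcal A)$.*

*Proof.* Let $\ell\le k$ be the number of selected points. If $\ell=1$, the selected point has the least mark and the claim is immediate. Otherwise, define a function $f$ and a number $L$ as follows.

- For Race, $f=\sqrt{H_\ell}$ and $L=(\delta_2+\dots+\delta_\ell)^{1/2}$.
- For Reduce, $f=g$ and $L=\max_ts_t$.

In both cases:

- **(a)** $f(a)\le e_a$ on $\mathcal A$, with equality at the selected points;
- **(b)** $f$ is $L$-Lipschitz;
- **(c)** $f\ge L\,D_\ell$.

Property (a) follows by induction from the choice of each minimum, since later steps do not change the function at a selected point. This induction also shows $\delta_t\ge0$.

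For (b), note that each $D_t$ is 1-Lipschitz. In Race, $f(x)$ is the Euclidean norm of the vector
$$\big(e_{w_1},\sqrt{\delta_2}\,D_2(x),\dots,\sqrt{\delta_\ell}\,D_\ell(x)\big),$$
so (b) follows from the triangle inequality for that norm. In Reduce, $f$ is a maximum of $L$-Lipschitz functions.

Property (c) follows from $D_t\ge D_\ell$ for $t\le\ell$.

We next show that $L\le\sigma(\mathcal A)$. Take any admissible $Q$. Two of its $k$ points, say $a$ and $b$, have the same nearest point among the first $\ell-1$ selected. By (c) and (a),
$$L\rho(a,b)\le LD_\ell(a)+LD_\ell(b)\le e_a+e_b ,$$
which proves the inequality.

Finally, for a selected point $a$ and any $b\in\mathcal A$,
$$e_a=f(a)\le f(b)+L\rho(a,b)\le e_b+\sigma(\mathcal A)\rho(a,b).\qquad∎$$

**Lemma 12.** *We have $K(\mathcal A)\subseteq\mathrm{Reduce}(\mathcal A)$. Moreover, suppose there are $k$ scouts, and let $L=\max_ts_t$. Then for any $a\in\mathcal A$, with nearest scout $v$,*
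$$\sigma(\mathcal A)\le3L,\qquad L\rho(a,v)\le g(a),\qquad e_v\le2g(a).\tag{2}$$

*Proof.* If there are fewer than $k$ scouts, each $a\in K(\mathcal A)$ shares its location with a scout $v$. Then $e_a\le e_v=g(v)=g(a)$, so $a$ is kept.

Otherwise there are $k$ scouts, at distinct locations. For $i<j$,
$$e_{v_j}=s_jD_j(v_j)\le L\rho(v_i,v_j).$$
By (a) and (b),
$$e_{v_i}\le e_{v_j}+L\rho(v_i,v_j)\le2L\rho(v_i,v_j).$$
Taking the scouts as $Q$ gives $\sigma(\mathcal A)\le3L$.

By (c), $L\rho(a,v)\le LD_k(a)\le g(a)$. Hence $e_v=g(v)\le g(a)+L\rho(a,v)\le2g(a)$. This proves (2).

If $a\in K(\mathcal A)$, then $e_a\le e_v+3L\rho(a,v)\le5g(a)$, so $a$ is kept. ∎

**Proof of part 2.** Suppose $K(\mathcal A)\subseteq\mathcal B\subseteq\mathcal A$. By Lemma 11, every minimiser chosen by either algorithm on $\mathcal A$ lies in $\mathcal B$. By induction on $t$, the runs on $\mathcal A$ and on $\mathcal B$ select the same points, compute the same functions and stop at the same step. Together with Lemma 12, this gives
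$$\mathrm{Race}(\mathcal B)=\mathrm{Race}(\mathcal A),\qquad \mathrm{Reduce}(\mathcal B)=\mathcal B\cap\mathrm{Reduce}(\mathcal A)\supseteq K(\mathcal A).\tag{3}$$

We now show, by induction on Definition 1, that every summary satisfies
$$K(\mathcal A)\subseteq\mathcal S\subseteq\mathrm{Reduce}(\mathcal A).$$
By (1) and the induction hypothesis, $K(\mathcal A)\subseteq\bigcup_iK(\mathcal A_i)\subseteq\bigcup_i\mathcal S_i$. Applying (3) to $\mathcal B=\bigcup_i\mathcal S_i$ completes the induction. Applying (3) to $\mathcal B=\mathcal S$ then gives $\mathrm{Race}(\mathcal S)=\mathrm{Race}(\mathcal A)$. ∎

### A.2 Proofs of Theorems 3, 4 and 5

*Theorem 3.* Each message is a summary of the data in its sender's subtree, so Theorem 2 applies. For the last statement, consider a tree with $O(m)$ nodes. By part 3 of Theorem 2 and a union bound, all its messages have $O(k+\log m)$ points with high probability. A machine can therefore merge $\Omega(M/(k+\log m))$ messages per round.

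*Theorem 4.* By (1), the summary and the buffer together contain the kernel of the current prefix, so (3) gives exactness. The memory bounds follow from part 3 of Theorem 2, with a union bound over prefixes and $k$ more points for the buffer. There are at most $m/k$ calls to Reduce, each of expected cost $O(k^2)$.

*Theorem 5.* Use a balanced tree whose shape does not depend on the marks. An update changes the subtrees of $O(\log m)$ nodes. Each of these is recomputed from its two children at expected cost $O(k^2)$. Running Race at the root also has expected cost $O(k^2)$. ∎

### A.3 Proof of Theorem 6

**Witnesses.** We use the lemma of Johnson and Lindenstrauss (1984) in the following form. For some $q=O(\log m)$, a random linear map $\Pi:\mathbb R^d\to\mathbb R^q$ satisfies, with probability at least $1-1/m$,
$$\|a-b\|\le\|\Pi a-\Pi b\|\le2\|a-b\|\qquad\text{for all }a,b\in\mathcal A .$$
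Call such a map *good*. We draw $\Pi$ independently of the marks.

We use diagonally shifted grids, as in Chan (1998). For each $r=2^ir_0$ with $0\le i\le\lceil\log_2\Delta\rceil$, and each $j=0,\dots,q$, take the grid of side $5(q+1)r$ shifted by $5jr(1,\dots,1)$. The *witnesses* of $a$ are:

- the point of least mark in each cell containing $\Pi a$;
- the point of least mark among those with the same image as $a$.

Sorting finds all witnesses in time $O(m\log^3m\log\Delta)$.

Suppose $\Pi$ is good, and put $\beta=10(q+1)\sqrt q$. We claim that for all $a,b\in\mathcal A$, some witness $b'$ of $a$ satisfies
$$e_{b'}\le e_b,\qquad\|a-b'\|\le\beta\|a-b\| .\tag{4}$$

If $a$ and $b$ share a location, the last witness works. Otherwise, choose $r$ with $\|a-b\|\le r\le2\|a-b\|$. In each coordinate, the hyperplanes of the $q+1$ grids are spaced $5r$ apart. So at most one grid has a hyperplane within $2r$ of $\Pi a$ in that coordinate. There are only $q$ coordinates, so some grid places $\Pi a$ and $\Pi b$ in the same cell. That cell has diameter $5(q+1)\sqrt q\,r$, and its witness satisfies (4).

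**Algorithm.** Using true distances, compute
$$\tau_a=\max_{b'\text{ witness of }a}\frac{e_a-e_{b'}}{\|a-b'\|}.$$
Here $0/0=0$, and a positive number divided by $0$ is $\infty$. This takes time $O(md\log m\log\Delta)$.

For $n=k,2k,4k,\dots$, let $\mathcal B$ consist of the $\min\{n,m\}$ points with the least $\tau$. Compute its scouts and $L_{\mathcal B}=\max_ts_t$. Stop if $\mathcal B=\mathcal A$, or if there are $k$ scouts and $\tau_a>3L_{\mathcal B}$ for all $a\notin\mathcal B$. Return $\mathrm{Race}(\mathcal B)$.

**Exactness.** Whenever $\mathcal B$ has $k$ scouts, every $a\in K(\mathcal A)$ satisfies $\tau_a\le\sigma(\mathcal A)\le\sigma(\mathcal B)\le3L_{\mathcal B}$. So on stopping, $K(\mathcal A)\subseteq\mathcal B$, and (3) applies. This holds whether or not $\Pi$ is good.

**Time.** Let $J=\{a:\tau_a\le3L_{\mathcal A}\}$, which contains $K(\mathcal A)$. Once $n\ge|J|$ we have $J\subseteq\mathcal B$. The scouts of $\mathcal B$ are then those of $\mathcal A$, and the algorithm stops. The doubling loop therefore costs $O(kd|J|)$.

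Suppose $\Pi$ is good. Take $a\in J$, with nearest scout $v$, and apply (4) with $b=v$. By (2),
$$e_a\le e_v+3\beta L_{\mathcal A}\|a-v\|\le(2+3\beta)g(a).$$
Lemma 10 now gives $\mathbb E|J|\le(2+3\beta)^2k+1=O(k\log^3m)$, where the $1$ accounts for a bad $\Pi$. ∎

### A.4 Proof of Theorem 7

**The process.** Choose the first center uniformly and condition on it. From time $0$, let each point $a$ become a center at rate $R_t(a)$, its squared distance to the centers present at time $t$. The sequence of centers has the law of $k$-means++. The rates never increase.

Put $t_0=1/\sum_aR_0(a)$; if the sum is zero, we are done. We simulate the time windows $[0,t_0]$, $[t_0,2t_0]$, $[2t_0,4t_0],\dots$ in turn. We stop after the first window that ends with at least $k$ centers or with all rates zero, and return the first $k$ centers.

In a window starting at time $t$, each point $a$ generates *proposals* by a Poisson process of rate $R_t(a)$. Each proposal has an independent label $u$, uniform in $[0,R_t(a)]$. It is accepted unless some earlier accepted proposal of the window, at a point $b$, has $\rho(a,b)^2<u$. Accepted proposals at $a$ thus occur at a rate equal to its current squared distance to the centers, so the simulation is exact.

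All proposals of a window are generated in parallel and then decided in rounds. A proposal is decided once all earlier proposals that could block it have been decided. Those lie at points of the ball
$$N_t(a)=\{b\in\mathcal A:\rho(a,b)^2<R_t(a)\}.$$

**Each ball receives few proposals.** Let $\Lambda=C\ln(m\Delta)$ for a large constant $C$. Let $\mu_a$ be the conditional mean number of proposals at $a$ in the current window. We claim that
$$\sum_{b\in N_t(a)}\mu_b\le\Lambda\qquad\text{for all }a,\tag{5}$$
except with probability $m^2e^{-\Lambda}$.

In the first window $\sum_b\mu_b=1$, so (5) holds. In a later window, $\mu_b=tR_t(b)$. For a fixed set $N$, the total rate of $N$, integrated until the first center appears in $N$, is stochastically dominated by $\mathrm{Exp}(1)$. Since rates never increase,
$$\Pr\Big[N\text{ contains no center at time }t,\ \text{ and }\ t\sum_{b\in N}R_t(b)>\Lambda\Big]\le e^{-\Lambda}.$$
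The ball $N_t(a)$ contains no center. It is one of at most $m^2$ sets of the form $\{b:\rho(a,b)<\rho(a,c)\}$. A union bound proves the claim.

**Chains are short.** Condition on a history satisfying (5). If $\mu_a>0$ then $a\in N_t(a)$, so every $\mu_a\le\Lambda$.

If a window needs $\ell$ rounds, it contains $\ell$ proposals with decreasing times, at points $a_1,\dots,a_\ell$ with $a_{i+1}\in N_t(a_i)$. The expected number of such sequences is
$$\frac1{\ell!}\sum_{a_1}\mu_{a_1}\sum_{a_2\in N_t(a_1)}\mu_{a_2}\cdots\sum_{a_\ell\in N_t(a_{\ell-1})}\mu_{a_\ell}\le\frac{m\Lambda^\ell}{\ell!}.$$
For $\ell=\lceil e^2\Lambda\rceil$, this is at most $me^{-\Lambda}$. Except with that probability, the window takes $O(\Lambda)$ rounds.

**There are few windows.** Let $r_0$ be the least nonzero distance, so that $t_0\ge1/(m\Delta^2r_0^2)$. Once $tr_0^2>\Lambda$, inequality (5) forces all rates to be zero. This time is reached after $O(\lambda)$ windows. A union bound over these windows leaves a total failure probability of $O(1/m)$.

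**Each window has few proposals.** The total rate integrated up to the $k$-th center is dominated by a sum $Z$ of $k$ independent $\mathrm{Exp}(1)$ variables. We have
$$\Pr[Z>2k+2\Lambda]\le2^ke^{-k-\Lambda}\le e^{-\Lambda}.$$
Outside this event, every simulated window starting at a time $t>0$ satisfies
$$\sum_a\mu_a\le\int_0^t\sum_aR_s(a)\,ds\le2k+2\Lambda .$$
By the Poisson tail bound, every window then has $P=O(k+\lambda)$ proposals, except with total probability $O(1/m)$.

**Depth and work.** A round has depth $O(\lambda)$ and work $O(P^2)$, and there are $O(\lambda^2)$ rounds in all. Generating and sorting the proposals and updating the rates have depth $O(\lambda)$ per window. Their total work is $O(m\lambda+\lambda P^2+mk)$, because rates are updated for fewer than $k$ centers. Summing gives the stated bounds. ∎

### A.5 Extension to other distortions: proof of Theorem 8

Let $E_a$ be exponential with rate $\omega_a$, and put $e_a=E_a^{1/p}$. In Race, replace $D_t(a)^2$ by $\min_{i<t}\Psi(a,w_i)$. In Reduce, choose the scouts as before, using $\rho$, and keep the points with $e_a\le5\kappa g(a)$.

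Apply Lemma 9 to the variables $\omega_aE_a$, with each $h_a$ multiplied by $\omega_a$. This gives the required law for Race. It also gives Lemma 10 with $p$-th powers in place of squares: $\sum\omega_ag(a)^p\le Z$ over the points that are not scouts, and so $\mathbb EN_c\le c^pk$.

Define the kernel by the conditions $e_a\le\kappa\big(e_b+\sigma(\mathcal A)\rho(a,b)\big)$. Then (1), (2) and the scout half of Lemma 11 still hold, and Lemma 12 holds with $5\kappa$ in place of $5$.

For the seeds, put
$$f=\Big(E_{w_1}+\sum_{t\ge2}\delta_tD_t^p\Big)^{1/p},\qquad L=\Big(\sum_{t\ge2}\delta_t\Big)^{1/p}.$$
We have $f^p\le H_\ell\le\kappa^pf^p$. Hence $f(a)\le e_a$ on $\mathcal A$, and $e_a\le\kappa f(a)$ at every seed. Property (b) follows from Minkowski's inequality, and (c) is unchanged. So $L\le\sigma(\mathcal A)$ as before, and every seed $a$ satisfies
$$e_a\le\kappa f(a)\le\kappa\big(e_b+\sigma(\mathcal A)\rho(a,b)\big)\qquad\text{for all }b\in\mathcal A .$$
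The seeds therefore lie in the kernel, and the proof of part 2 of Theorem 2 applies without change. ∎
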